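# PRICE EXPERIMENTATION AND THE MARKET MAKER'S HORIZON: AN INDETERMINACY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leach and Madhavan (1990) show that a market maker learning the slope of a linear excess demand curve opens at or above the myopic price, and they suggest that the premium should grow with the horizon. We determine how far their inequality can be improved, assuming risk neutrality, normal noise and a price ceiling that does not bind. For any finite list of horizons and discount factors, we characterize the opening premia that can be approximated by choosing one finitely supported prior and one noise level. The premia must be nonnegative, and among market makers with exactly two rounds they must be nondecreasing in the discount factor. For horizons of two or more rounds there is no other restriction. We also construct markets in which the benefit of active over passive learning is arbitrarily large with two rounds and arbitrarily small with every longer horizon up to a given bound. Both constructions use widely dispersed priors and little noise.

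## 1 Introduction

A dealer's quote earns a trading profit, and it also determines how much the resulting orders reveal about demand. Leach and Madhavan (1990), hereafter LM, study a market maker who weighs the two. When excess demand is linear with an unknown slope, higher prices are more informative, and their Theorem 3 shows that the optimal opening price is at least the myopic price. In a two-round computation they find premia of up to 1.375 percent. Citing Prescott (1972), they add that a longer horizon should raise the benefit from experimenting, and with it the abnormal return.

The suggestion is natural, since information that will be used more often ought to be worth more. It is correct when a single risky arm competes with a safe one. There the willingness to try the risky arm rises with the horizon and with the discount factor (see Berry and Fristedt (1985) and Kelly (1981)). One might hope for the same in LM's model, where payoffs are quadratic and the experiments are completely ordered in Blackwell's sense.

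This paper shows that no such result holds across all priors and noise levels. Fix a discount factor and any numbers $r_2,\dots,r_{\bar T}\ge1$. There is a single market in which, for each $T=2,\dots,\bar T$, a market maker with $T$ rounds opens as close as we please to $r_T$ times the myopic price. If discount factors vary too, exactly one further restriction appears, and it concerns only the two-round problem. The other half of the suggestion fails as well: one extra round can remove almost all of the benefit from experimenting. The priors we need are widely dispersed, and we do not claim that either failure occurs for the two-point prior in LM's computation.

The closest earlier work signs the departure from myopia. Besides LM, this includes Prescott (1972), Grossman, Kihlstrom and Mirman (1977), Mirman, Samuelson and Urbano (1993) and Trefler (1993). Rosenberg, Solan and Vieille (2010) bound the total amount of experimentation in discounted problems. Moscarini and Smith (2001) show that impatience can raise the level of experimentation when a final decision waits on the results. We know of no earlier characterization of the optimal actions that can occur together across horizons. In spirit our result resembles the indeterminacy theorem of Boldrin and Montrucchio (1986). They are free to design the payoff function, whereas here the payoff, the form of demand and the normality of the noise are all fixed.

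The construction borrows two ideas. The first is that normal data overturn prior odds of $y$ to one at a sharp threshold, a signal of about $\sqrt{2\log y}$ standard deviations. This is familiar from sparse estimation (Donoho, Johnstone, Hoch and Stern (1992)). The second is that a little information is worth far more to an agent who is indifferent between two actions than to one who is not (Radner and Stiglitz (1984), De Lara and Gossner (2020)). We use the first idea to give every market maker with three or more rounds a second-round indifference of his own. The second idea then lets us set each opening price separately.

Section 2 describes the model, states the characterization and develops the construction. Section 3 gives applications, including the result on the benefit from experimenting. Section 4 concludes. Proofs are in the Appendix.

## 2 The Model

We use the linear specification of LM's section 3.4, with quantities measured so that the intercept is one. In round $t=0,\dots,T-1$ the market maker quotes $p_t\ge0$ and observes the excess demand
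$$z_t=1-\beta p_t+\epsilon_t. \tag{1}$$
The disturbances are independent $N(0,\sigma^2)$. The slope $\beta$ has a prior $\mu$ with finite support in $(0,\infty)$. We call $(\mu,\sigma)$ a *market*.

The clearing price is $\theta=1/\beta$. As in LM's Theorem 4, the market maker is risk neutral and earns $(p_t-\theta)z_t$. Given $\beta$, this has mean $2p_t-\beta p_t^2-\theta$. We drop the last term, which no policy affects.

A *type* is a pair $\tau=(T,\delta)$, where $T\in\{1,2,\dots,\infty\}$ is the number of rounds and $\delta\in(0,1]$ is the discount factor, with $\delta<1$ if $T=\infty$. Write $\tau^-=(T-1,\delta)$ and $a_\tau=\sum_{t<T}\delta^t$. All values are zero when no rounds remain.

### 2.1 Myopic and Optimal Prices

It is convenient not to normalize beliefs. A *measure* will mean a nonnegative measure with finite support in $(0,\infty)$. For a nonzero measure $v$, put
$$M(v)=\sum_b v(b),\qquad B(v)=\sum_b b\,v(b),\qquad R(v)=\sum_b v(b)/b.$$
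The one-round payoff is
$$u(p,v)=2M(v)p-B(v)p^2\le M(v)^2/B(v)\le R(v).$$
It is maximized at the *myopic price* $p^M=M(v)/B(v)$.

Throughout, $Z$ is standard normal, and
$$\Lambda(s)=e^{sZ-s^2/2},\qquad v[s](b)=v(b)\Lambda(sb).$$
We have $E\Lambda(s)=1$ and $E|\Lambda(s)-1|\le s$ for $s\ge0$. Also $(\Lambda(s)-1)/s\to Z$ in $L^1$ as $s\to0$.

The statistic $(1-z_t)/\sigma$ has density $\Lambda(\beta p_t/\sigma)$ relative to the standard normal law. Bellman's equation is therefore
$$V_\tau(v)=\max_p J_\tau(p,v),\qquad J_\tau(p,v)=u(p,v)+\delta\,E\,V_{\tau^-}(v[p/\sigma]). \tag{2}$$
An *optimal opening price* is a maximizer of $J_\tau(\cdot,\mu)$.

The payoff of each policy is linear in $v$. Hence $V_\tau$ is convex, positively homogeneous and subadditive, and $0\le V_\tau\le a_\tau R$. Moreover
$$J_\tau(p,v)\le\sum_b v(b)\,\frac{a_\tau-(bp-1)^2}{b},$$
so no optimal quote, in any round, exceeds $(1+\sqrt{a_\tau})/\min\operatorname{supp}v$. LM impose a price ceiling for technical reasons. We take it above this bound, where it has no effect.

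The measure $v[s]$ has the law, at time $s^2$, of the martingale $v(b)\exp(bW_t-b^2t/2)$, where $W$ is Brownian motion. So for any convex $\Psi$ of at most linear growth,
$$E\,\Psi(v[s])\text{ is nondecreasing in }s. \tag{3}$$
This is the Blackwell comparison used by LM. It gives their conclusion that every optimal opening price is at least $p^M$.

### 2.2 The Attainable Opening Prices

**Definition 1** *Given types $\tau_1,\dots,\tau_n$, a vector $(r_1,\dots,r_n)$ is attainable if for each $\varepsilon>0$ there is a market in which, for every $i$, every optimal opening price $p$ of type $\tau_i$ satisfies $|p/p^M-r_i|<\varepsilon$.*

**Theorem 1** *Let $\tau_i=(T_i,\delta_i)$, $i=1,\dots,n$, be distinct types with $T_i\ge2$. A vector $r$ is attainable if and only if:*

*(a) $r_i\ge1$ for all $i$;*

*(b) $r_i\le r_j$ whenever $T_i=T_j=2$ and $\delta_i<\delta_j$.*

**Proof:** See Appendix.

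Condition (a) is LM's inequality. Condition (b) holds because, with two rounds, the discount factor merely multiplies a fixed value of information. If all types share a discount factor, (b) is vacuous. The substance of the theorem is sufficiency, which we now prepare.

### 2.3 Constructing the Market

#### 2.3.1 Discovery One Scale at a Time

Let $D_\lambda v$ place mass $\lambda v(b)$ at $\lambda b$. This is a change of price units:
$$u(p/\lambda,D_\lambda v)=u(p,v),\qquad (D_\lambda v)[s]=D_\lambda(v[\lambda s]),\qquad V_\tau(D_\lambda v)=V_\tau(v). \tag{4}$$
It also leaves $R$ unchanged.

A *ladder* is a list $\mathbf w=(w_0,\dots,w_N)$ of nonzero measures, called levels. At noise level $\sigma$ it defines the belief
$$\langle\mathbf w\rangle_\sigma=\sum_{j=0}^N D_{\sigma^j}w_j.$$
Level $j$ has probability of order $\sigma^j$ and clearing prices of order $\sigma^{-j}$, so every level matters for profit. For small $\sigma$, a quote on the scale of level $j$ settles whether the truth lies at that level. It gives partial information about level $j+1$ and almost none that separates later levels.

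This suggests a reduced problem in which each round is played against a new level:
$$F_\tau(\mathbf w)=\max_{q\ge0}H_\tau(q,\mathbf w),\qquad H_\tau(q,\mathbf w)=u(q,w_0)+\delta\,E\,F_{\tau^-}(w_1[q],w_2,\dots,w_N). \tag{5}$$
Here $F=0$ on the empty list. The profit earned after the slope has been found is
$$L_\tau(\mathbf w)=\sum_jR(w_j)\sum_{j<t<T}\delta^t.$$

**Lemma 1** *Let $\sigma\to0$. Let $\mathbf w^\sigma$ be ladders with the same supports as $\mathbf w$ and with masses converging to those of $\mathbf w$, and put $v^\sigma=\langle\mathbf w^\sigma\rangle_\sigma$. Then, for every type $\tau$:*

*(i) $J_\tau(p^\sigma,v^\sigma)\to L_\tau(\mathbf w)+H_\tau(q,\mathbf w)$ whenever $p^\sigma\to q>0$;*

*(ii) $V_\tau(v^\sigma)\to L_\tau(\mathbf w)+F_\tau(\mathbf w)$. The optimal opening prices stay bounded, and all their limit points maximize $H_\tau(\cdot,\mathbf w)$.*

**Proof:** See Appendix.

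#### 2.3.2 Profiles of the Value of Information

We must keep track of all types at once. A *profile* is a family $g=(g_\tau)$ of bounded, nondecreasing, right-continuous functions on $[0,\infty)$, with $g_\tau(0)=0$, and with $g_\tau\equiv0$ when $T=1$. We write $g^\nu\to g$ if, for each $\tau$, the functions $g^\nu_\tau$ are uniformly bounded and converge to $g_\tau$ at its continuity points.

For a nonzero measure $v$, put
$$\Phi(v,h)=\max_{q\ge0}\{u(q,v)+h(q)\}.$$
For a nonzero measure $w$ and $y,\lambda>0$, define two operations on profiles by
$$(\Gamma_wg)_\tau(p)=\delta\{E\,\Phi(w[p],g_{\tau^-})-\Phi(w,g_{\tau^-})\},\qquad(\Theta_{y,\lambda}g)_\tau(p)=y\,g_\tau(\lambda p), \tag{6}$$
for $T\ge2$. The first adds a level, and the second changes units. The function $(\Gamma_wg)_\tau$ is continuous, nondecreasing by (3), and at most $R(w)+\sup g_{\tau^-}$.

Call $g=\Gamma_{w_1}\cdots\Gamma_{w_N}0$ a *ladder profile*, allowing $N=0$. If $w_0$ is the unit mass at $1$, induction in (5) gives
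$$H_\tau(p,\mathbf w)=2p-p^2+g_\tau(p)+\text{constant}. \tag{7}$$

**Definition 2** *$\mathcal A$ is the smallest set of profiles that contains all ladder profiles and is closed under limits of sequences.*

**Lemma 2** *Let $h^\nu$ and $h$ be nondecreasing and right-continuous, with $0\le h^\nu(q)\le C(1+q)$. Suppose $h^\nu\to h$ at the continuity points of $h$. Then $\Phi(v,h^\nu)\to\Phi(v,h)$. The maximizers for $h^\nu$ stay bounded, and their limit points are maximizers for $h$.*

**Lemma 3** *(i) $\Gamma_w$ and $\Theta_{y,\lambda}$ map $\mathcal A$ into itself.*

*(ii) Let $g\in\mathcal A$. For $i=1,\dots,n$, let $I_i$ be an open interval containing every maximizer of $2p-p^2+g_{\tau_i}(p)$. Then in some market, $p/p^M\in I_i$ for every $i$ and every optimal opening price $p$ of type $\tau_i$.*

**Proofs:** See Appendix.

It therefore suffices to find a suitable profile in $\mathcal A$.

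#### 2.3.3 Rare Slopes and the Separation of Types

A *step function* is a finite sum $S(p)=\sum_kY_k\mathbf 1\{p\ge p_k\}$, with $Y_k>0$ and distinct $p_k>0$. We produce each step with an unlikely, steep demand curve that becomes detectable just as the price passes $p_k$.

**Lemma 4** *Let $b_k=b_k(y)>0$ satisfy $b_k^2/\log y\to2/p_k^2$ as $y\to\infty$, and put $A_p=\sum_kY_k\Lambda(pb_k)$. Let $f$ be bounded, convex and nonincreasing on $[0,\infty)$, with finite right derivative $-\gamma$ at zero. Then*
$$y\{E f(A_p/y)-f(A_0/y)\}$$
*lies in $[0,\gamma A_0]$, and it converges to $\gamma S(p)$ for $p\notin\{p_k\}$.*

**Proof:** See Appendix.

Given $S$, $y>1$ and small $\lambda>0$, set $b_k=\sqrt{2\log y}/p_k$ and define the measure
$$w^{y,\lambda}:\qquad\text{mass }y\lambda\text{ at }\lambda,\qquad\text{mass }\lambda^2Y_k/b_k\text{ at each }b_k. \tag{8}$$
For a profile $g$, let $\rho_\tau(g)\ge1$ be the least maximizer of $2q-q^2+g_\tau(q)$. The *index* of type $\tau$ is $x_\tau(g)=\delta\rho_\tau(g)^2$.

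**Lemma 5** *(i) Let $g\in\mathcal A$ and let $S$ be a step function. As first $\lambda\to0$ and then $y\to\infty$, the profiles $\Gamma_{w^{y,\lambda}}\Theta_{y,\lambda}g$ converge to the profile with components $x_{\tau^-}(g)S$ for $T\ge2$. This profile is in $\mathcal A$.*

*(ii) If $\lambda=y^{-1/2}$ and $y\to\infty$, then $\Gamma_{w^{y,\lambda}}0$ converges to the profile with components $\delta S$ for $T\ge2$.*

**Proof:** See Appendix.

The loss from an undetected steep curve is proportional to the square of the next quote. A warning is therefore worth more to a market maker who plans to quote higher. Types that differ in their plans for the next round can be made to differ today, and repeating the argument separates them all.

**Lemma 6** *(i) Let $0<x_1<\dots<x_m$ and $1<p_1<\dots<p_m$. There is a step function $S$ such that $p_i$ is the unique maximizer of $2p-p^2+x_iS(p)$ for each $i$.*

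*(ii) For any finite set of types there is $g\in\mathcal A$ under which their indices are pairwise distinct.*

**Proof:** See Appendix.

#### 2.3.4 Indifference and the Incentive to Experiment

We now offer a menu of second-round experiments. Moving from item $l-1$ to item $l$ costs $\kappa_lX$, where $X$ depends on what the first round reveals and has mean one. It yields $\kappa_lx/\xi_l$ to a type with index $x$. First-round information is then valued like a portfolio of options on $X$.

**Lemma 7** *Let $g\in\mathcal A$, let $w$ be a nonzero measure, and let $0<\xi_1<\dots<\xi_m$ and $\kappa_1,\dots,\kappa_m>0$. Put $X_p=B(w[p])/B(w)$. Then $\mathcal A$ contains the profile $g^*$ given by $g^*_\tau=(\Gamma_w0)_\tau$ for $T\le2$ and, for $T\ge3$, by*
$$g^*_\tau(p)=\delta\sum_{l=1}^m\kappa_l\left\{E\Big(\frac{x}{\xi_l}-X_p\Big)^+-\Big(\frac{x}{\xi_l}-1\Big)^+\right\},\qquad x=x_{(T-2,\delta)}(g). \tag{9}$$

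**Proof:** See Appendix.

Suppose the first round reveals little about $X$. A type with index $\xi_i$ is almost sure to take the steps below $i$ and to decline those above $i$. Only step $i$ is in doubt, so his incentive to experiment depends on $\kappa_i$ alone. The $\kappa_i$ can be chosen freely, and this is what drives Theorem 1.

## 3 Applications of the Model

### 3.1 Example 1: Abnormal Returns and Volume

Fix $\delta$ and a bound $\bar T$. Taking $r_T=1+1/T$ in Theorem 1 gives a market in which the opening premium falls strictly with each added round from $T=2$ to $\bar T$. Taking $r_T=10$ for even $T$ and $r_T=1$ for odd $T$ gives a market in which the opening price alternates between about ten times the myopic price and about the myopic price itself. Similarly, among finitely many infinitely lived market makers, the more patient may all open lower.

The variance of opening order flow is $p^2\operatorname{Var}(\beta)+\sigma^2$. LM's Theorem 4 compares it with its myopic level. Our Theorem 1 shows that its ranking across the horizons $2,\dots,\bar T$ can be any ordering at all.

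### 3.2 Example 2: The Benefit from Active Learning

A *passive* market maker updates by Bayes' rule and quotes the myopic price in every round. Let $\Delta_T\ge0$ be the optimal expected discounted profit over $T$ rounds, less that of the passive policy. Even if opening prices are erratic, one might expect $\Delta_T$ to rise with $T$.

**Theorem 2** *Fix $\delta\in(0,1]$, a finite $\bar T\ge3$ and $\varepsilon>0$. There is a market with five possible slopes in which*
$$\Delta_2>p^M/\varepsilon\qquad\text{and}\qquad\Delta_T<\varepsilon p^M\quad\text{for }3\le T\le\bar T.$$

**Proof:** See Appendix.

With two rounds, it pays to open high in order to detect a rare steep demand curve, and to cut the second quote if one is detected. With three or more rounds, the second quote must stay high in any case, because it is needed to learn about the next level. The warning would hardly be acted on, so it is not worth buying. The passive market maker almost never receives the warning, and he keeps the second quote high without planning to.

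### 3.3 Example 3: Monopoly Pricing and Stochastic Control

Theorem 1 applies to two older problems. A monopolist with demand (1) and no costs has expected revenue $p-\beta p^2$. With $p'=2p$, this is $(2p'-\beta p'^2)/4$, and the signal is that of our model with noise $2\sigma$. Ratios of optimal to myopic prices are unchanged.

In the control problem of Prescott (1972), an agent chooses $p_t$, observes $\beta p_t+\epsilon_t$, and minimizes squared deviations from a target, say one. Take a finitely supported prior on positive slopes and controls $p_t\ge0$. Given $\beta$, the expected loss is $1+\sigma^2-\beta(2p_t-\beta p_t^2)$. Under a prior proportional to $\mu(\beta)/\beta$, the agent therefore ranks policies exactly as our market maker does under $\mu$. Conditions (a) and (b) thus characterize the attainable ratios in both problems.

## 4 Conclusions

In the linear model, LM's comparison of optimal and myopic prices cannot be extended to any comparison across horizons that is valid for all finite priors and noise levels. Up to approximation, the only restriction that can be added on finitely many types is monotonicity in the discount factor when there are exactly two rounds. A longer horizon changes which later decisions are in doubt, and an early experiment is valuable only insofar as it bears on those decisions.

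A monotonicity theorem must therefore restrict the prior or the noise. Our markets have small noise and slopes on many scales, and the number of slopes in Theorem 1 grows with the list of types. We leave open whether the opening price rises with the horizon for all two-point priors.

## APPENDIX

**Proof of Lemma 1:** We use induction on $N$, for all types at once. Write $v^\sigma=w_0^\sigma+v'$, where $v'=D_\sigma\langle w_1^\sigma,\dots,w_N^\sigma\rangle_\sigma$, and $v'=0$ if $N=0$. Let $p=p^\sigma\to q>0$. Clearly $u(p,v^\sigma)\to u(q,w_0)$. We claim that
$$E\,V_{\tau^-}(v^\sigma[p/\sigma])=a_{\tau^-}R(w_0)+E\,V_{\tau^-}(v'[p/\sigma])+o(1). \tag{10}$$
Subadditivity and the bound $V_{\tau^-}\le a_{\tau^-}R$ give "$\le$".

For "$\ge$", let $3d$ be the least distance between points of $\{0\}\cup\operatorname{supp}w_0$, and consider the following continuation. If $(1-z_0)/p$ is within $d$ of some $b\in\operatorname{supp}w_0$, quote $1/b$ in all remaining rounds. Otherwise continue as would be optimal under the prior $v'$, quoting zero if $v'=0$.

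Since $(1-z_0)/p=\beta-\epsilon_0/p$, and the slopes in $v'$ are $O(\sigma)$, each slope is misclassified with probability at most $e^{-c/\sigma^2}$ for some $c>0$ and all small $\sigma$. All quotes are $O(\sigma^{-N})$, so the payoffs $2p_t-\beta p_t^2$ are $O(\sigma^{-2N})$. Misclassification therefore costs $o(1)$, which proves (10).

By (4),
$$V_{\tau^-}(v'[p/\sigma])=V_{\tau^-}\big(\langle w_1^\sigma[p],w_2^\sigma[\sigma p],\dots,w_N^\sigma[\sigma^{N-1}p]\rangle_\sigma\big).$$
For each value of $Z$, the induction hypothesis shows that this converges to $(L_{\tau^-}+F_{\tau^-})(w_1[q],w_2,\dots,w_N)$. It is dominated by $a_{\tau^-}R(v'[p/\sigma])\le Ce^{C|Z|}$, so the expectations converge. Now $L$ is linear in the masses, and
$$L_\tau(\mathbf w)=\delta a_{\tau^-}R(w_0)+\delta L_{\tau^-}(w_1,\dots,w_N).$$
This gives (i).

An optimal opening price is at least $M(v^\sigma)/B(v^\sigma)$, and it satisfies $u(p,v^\sigma)+a_\tau R(v^\sigma)\ge0$. Since $M(v^\sigma)$, $B(v^\sigma)$ and $R(v^\sigma)$ have positive finite limits, these prices stay in a compact subset of $(0,\infty)$. The function $H_\tau(\cdot,\mathbf w)$ is continuous on $[0,\infty)$. Comparing a convergent sequence of optimal prices with any fixed $q>0$, and applying (i) to both, gives (ii). ∎

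**Proof of Lemma 2:** A maximizer $q^\nu$ satisfies $u(q^\nu,v)+C(1+q^\nu)\ge0$, so the maximizers are bounded. Suppose $q^\nu\to q$ along a subsequence. For each continuity point $q'>q$, monotonicity gives $\limsup h^\nu(q^\nu)\le h(q')$. Letting $q'\downarrow q$, we get along this subsequence
$$\limsup\Phi(v,h^\nu)\le u(q,v)+h(q)\le\Phi(v,h).$$
Conversely, $\liminf\Phi(v,h^\nu)\ge u(q',v)+h(q')$ at every continuity point $q'$. Let $q'$ decrease to a maximizer for $h$. The two bounds together give all the assertions. ∎

**Proof of Lemma 3:** (i) By (4), $\Theta_{y,\lambda}\Gamma_w=\Gamma_{yD_\lambda w}\Theta_{y,\lambda}$. So both operations send ladder profiles to ladder profiles. Both also preserve convergence. For $\Gamma_w$ this follows from Lemma 2 and dominated convergence, since $0\le\Phi(w[p],h)\le R(w[p])+\sup h$. Thus, for either operation, the profiles whose image lies in $\mathcal A$ form a closed set containing the ladder profiles. That set contains $\mathcal A$.

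(ii) Call a profile *bad* if, for some $i$, its objective $2p-p^2+g_{\tau_i}(p)$ has a maximizer outside $I_i$. By Lemma 2, a limit of bad profiles is bad. If all ladder profiles were bad, all of $\mathcal A$ would be bad, contrary to assumption. Choose a ladder profile that is not bad, and let $w_0$ be the unit mass at $1$. Take the prior proportional to $\langle\mathbf w\rangle_\sigma$. As $\sigma\to0$ we have $p^M\to1$, so (7) and Lemma 1(ii) give the conclusion for small $\sigma$. ∎

**Proof of Lemma 4:** The lower bound is Jensen's inequality. The upper bound follows from $f(A_p/y)\le f(0)\le f(A_0/y)+\gamma A_0/y$.

Put $\phi(a)=(f(0)-f(a))/a$. Then $0\le\phi\le\gamma$, $\phi(0+)=\gamma$ and $\phi(\infty)=0$. We have
$$y\{f(0)-Ef(A_p/y)\}=\sum_kY_k\,E\big[\Lambda(pb_k)\phi(A_p/y)\big]. \tag{11}$$
In the $k$th term, the density $\Lambda(pb_k)$ replaces $Z$ by $pb_k+Z'$, with $Z'$ standard normal. After this substitution,
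$$\log\Lambda(pb_l)=\tfrac12p^2b_k^2-\tfrac12p^2(b_l-b_k)^2+pb_lZ'.$$
The last term is $O(\sqrt{\log y})$. The middle term is nonpositive and vanishes for $l=k$. So, for each $Z'$,
$$\frac{\log A_p}{\log y}\to\frac{p^2}{p_k^2}. \tag{12}$$
Thus $A_p/y\to0$ if $p<p_k$, and $A_p/y\to\infty$ if $p>p_k$. By bounded convergence, (11) tends to $\gamma\sum_kY_k\mathbf 1\{p<p_k\}$. Subtracting this from its value at $p=0$ gives $\gamma S(p)$. ∎

**Proof of Lemma 5:** Write $w=w^{y,\lambda}$ and $Q_p=\lambda\sum_kY_k\Lambda(pb_k)/b_k$. From (8),
$$u(s/\lambda,w[p])=y\Lambda(\lambda p)(2s-s^2)-A_ps^2+2Q_ps. \tag{13}$$

(i) Fix $\tau$ with $T\ge2$, and put
$$f(a)=\max_{s\ge0}\{2s-(1+a)s^2+g_{\tau^-}(s)\}.$$
This function is bounded, convex and nonincreasing. Let $\rho=\rho_{\tau^-}(g)$, and let $s_a$ be a maximizer at $a>0$. Then
$$-\rho^2\le\frac{f(a)-f(0)}a\le-s_a^2.$$
By upper semicontinuity, limit points of $s_a$ as $a\downarrow0$ are maximizers at $a=0$, so they are at least $\rho$. Hence $f'(0+)=-\rho^2$.

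Fix $y$ and let $\lambda\to0$. By (13), for each $Z$,
$$\Phi\big(w[p],\,yg_{\tau^-}(\lambda\,\cdot)\big)\to yf(A_p/y).$$
The left side lies between $0$ and $R(w[p])+y\sup g_{\tau^-}$. For fixed $p$ this bound is at most $Ce^{C|Z|}$, so expectations converge. The mean of the bound is $y+\lambda^2\sum_kY_k/b_k^2+y\sup g_{\tau^-}$, which does not depend on $p$ and stays bounded as $\lambda\to0$. So $\Gamma_w\Theta_{y,\lambda}g$ converges to the profile with components
$$\delta y\{Ef(A_p/y)-f(A_0/y)\}.$$
By Lemma 4, these profiles converge as $y\to\infty$ to the one with components $\delta\rho^2S$. Lemma 3(i) and Definition 2 place both limits in $\mathcal A$.

(ii) Write $\Lambda_0=\Lambda(\lambda p)$ and $\omega=\lambda/\min_kb_k$. Then $\omega\to0$ and $Q_p\le\omega A_p$. By (13), $\Phi(w[p],0)=(y\Lambda_0+Q_p)^2/(y\Lambda_0+A_p)$. With $f(a)=1/(1+a)$ and $\omega\le1$, it follows that
$$0\le\Phi(w[p],0)-\Lambda_0\,y\,f\Big(\frac{A_p}{y\Lambda_0}\Big)\le2\omega A_p.$$
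The right side has mean $2\omega A_0$ for every $p$. Under the probability with density $\Lambda_0$, the variable $A_p/\Lambda_0$ has the law of $\sum_kY_k\Lambda(p(b_k-\lambda))$. Apply Lemma 4 with $b_k-\lambda$ in place of $b_k$ and $\gamma=1$. ∎

**Proof of Lemma 6:** (i) Put $p_0=1$ and $x_0=0$. Choose $\zeta_k\in(x_{k-1},x_k)$, and let $S$ jump at $p_k$ by
$$Y_k=\frac{(p_k-1)^2-(p_{k-1}-1)^2}{\zeta_k}.$$
Any maximizer is one of $p_0,\dots,p_m$. Moving from $p_{k-1}$ to $p_k$ changes the $i$th objective by $Y_k(x_i-\zeta_k)$. This is positive for $k\le i$ and negative for $k>i$.

(ii) We use induction on the largest finite horizon in the set, taken to be zero if there is none. If there is none, the discount factors are distinct, and $g=0$ gives $x_\tau=\delta$.

Otherwise let $\tau_1,\dots,\tau_m$ be the types with $T\ge2$. The types $\tau_i^-$ are distinct, and the induction hypothesis applies to them. So some $g'\in\mathcal A$ gives them distinct indices, which we label $x_1<\dots<x_m$. Choose $1<p_1<\dots<p_m$ so that the numbers $\delta_ip_i^2$ are distinct and exceed one. Take $S$ from part (i), and let $g$ be the profile that Lemma 5(i) builds from $g'$ and $S$. Then $x_{\tau_i}(g)=\delta_ip_i^2$. The types with $T=1$ have the distinct indices $\delta\le1$. ∎

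**Proof of Lemma 7:** Choose $q_0>1/\min\operatorname{supp}w$, and define $q_1<\dots<q_m$ by $B(w)(q_l^2-q_{l-1}^2)=\kappa_l$. Let $S$ jump by $K$ at $q_0$ and by $\kappa_l/\xi_l$ at $q_l$. Let $h\in\mathcal A$ be the profile that Lemma 5(i) builds from $g$ and $S$. Then $\Gamma_wh\in\mathcal A$.

For $T=2$ we have $h_{\tau^-}=0$, so $(\Gamma_wh)_\tau=(\Gamma_w0)_\tau$. For $T\ge3$ we have $h_{\tau^-}=xS$, with $x>0$ as in (9).

Let $v$ have the same support as $w$. Its myopic price is below $q_0$. The maximum defining $\Phi(v,xS)$ is therefore reached at that price or at one of $q_0,\dots,q_m$. Hence
$$\Phi(v,xS)-xK-u(q_0,v)=\max\Big\{\frac{M(v)^2}{B(v)}-u(q_0,v)-xK,\ \Psi(v)\Big\}, \tag{14}$$
where
$$\Psi(v)=\max_{0\le k\le m}\sum_{l=1}^k\Big\{\kappa_l\Big(\frac x{\xi_l}-\frac{B(v)}{B(w)}\Big)+2M(v)(q_l-q_{l-1})\Big\}.$$

The terms subtracted on the left of (14) are affine in $v$, so they cancel in (6). The right side is nonnegative and is bounded by an affine function of $v$ that does not depend on $K$. It tends to $\Psi(v)$ as $K\to\infty$. So $\Gamma_wh$ converges to a profile in $\mathcal A$ whose components for $T\ge3$ are $\delta\{E\Psi(w[p])-\Psi(w)\}$.

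Since $x/\xi_l$ decreases in $l$,
$$0\le\Psi(v)-\sum_l\kappa_l\Big(\frac x{\xi_l}-\frac{B(v)}{B(w)}\Big)^+\le2M(v)(q_m-q_0).$$
Now let $q_0\to\infty$. Then $q_m-q_0\to0$, and the components converge to (9) uniformly in $p$. ∎

**Proof of Theorem 1:**

*(Necessity.)* Condition (a) follows from (3). For (b), a two-round type maximizes $u(p,\mu)+\delta G(p)$, where $G$ is nondecreasing and does not depend on $\delta$. Suppose $\delta_i<\delta_j$ have optimal prices $p_i>p_j$. Adding the two optimality inequalities gives $G(p_j)\ge G(p_i)$, so these values are equal. Optimality of $p_i$ then gives $u(p_i,\mu)\ge u(p_j,\mu)$. This is impossible, because $p_i>p_j\ge p^M$.

*(Sufficiency.)* The attainable vectors form a closed set, so we may assume that the inequalities in (a) and (b) are strict.

Apply Lemma 6(i) to the discount factors and targets of the two-round types. It gives a step function $S$ such that each of these types has its target as the unique maximizer of $2p-p^2+\delta S(p)$. Take $S=0$ if there are no such types.

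Relabel the types with at least three rounds as $\tau_1,\dots,\tau_m$. By Lemma 6(ii), choose $g\in\mathcal A$ for which the numbers $\xi_i=x_{(T_i-2,\delta_i)}(g)$ are distinct, and order the labels so that they increase. Apply Lemma 7 with
$$\lambda=y^{-1/2},\qquad w=w^{y,\lambda}\text{ built from }S,\qquad\kappa_l=\frac{c_l}{\lambda},\qquad c_l=\frac{2\sqrt{2\pi}\,(r_l-1)}{\delta_l}.$$
This gives a profile $g^*\in\mathcal A$ for each large $y$. We examine it as $y\to\infty$.

For a two-round type, Lemma 5(ii) gives $g^*_\tau\to\delta S$ boundedly. By Lemma 2, the maximizers of $2p-p^2+g^*_\tau(p)$ converge to that type's target.

For the other types, put $U_p=(X_p-1)/\lambda$. By (8),
$$U_p=\frac{y}{y+A_0}\cdot\frac{\Lambda(\lambda p)-1}{\lambda}+\frac{A_p-A_0}{\lambda(y+A_0)}.$$
The last term has $L^1$ norm at most $2A_0/\sqrt y$. Therefore
$$EU_p=0,\qquad E|U_p|\le p+2A_0/\sqrt y,\qquad U_p\to pZ\ \text{ in }L^1.$$
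With $d_{il}=(\xi_i/\xi_l-1)/\lambda$, equation (9) reads
$$g^*_{\tau_i}(p)=\delta_i\sum_lc_l\{E(d_{il}-U_p)^+-d_{il}^+\}.$$
The expression in braces equals $E(U_p-d_{il})^+$ if $d_{il}\ge0$, and $E(d_{il}-U_p)^+$ otherwise. In both cases it lies between $0$ and $E(|U_p|-|d_{il}|)^+$. In particular, $g^*_{\tau_i}(p)\le C(1+p)$ uniformly in $y$.

For $l\ne i$ we have $|d_{il}|\to\infty$, so the expression tends to zero. For $l=i$ it tends to $E(pZ)^+=p/\sqrt{2\pi}$. Hence
$$g^*_{\tau_i}(p)\to2(r_i-1)p.$$
The limiting objective $2r_ip-p^2$ has the unique maximizer $r_i$. By Lemma 2, the maximizers converge to $r_i$.

Given $\varepsilon>0$, fix $y$ so large that all maximizers, for all $n$ types, are within less than $\varepsilon$ of their targets. Lemma 3(ii) supplies the market. ∎

**Proof of Theorem 2:** We use a ladder $(w_0,w_1,w_2)$, where $w_0$ is the unit mass at $1$ and each other level has two points. As $\sigma\to0$, the total mass and $p^M$ both tend to one, so normalization can be ignored. Put
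$$G(q)=\delta\,E\,(M^2/B)(w_2[q]),\qquad h(q)=G(q)-G(0).$$

*Step 1: the passive policy.* At the myopic price, the conditional expected payoff equals the price. So the passive value under a measure $v$ is $\sum_{t<T}\delta^t\sum_\beta v(\beta)E[p_t\mid\beta]$, a sum of nonnegative terms.

Fix the true slope $\beta=\sigma^jb$, with $b\in\operatorname{supp}w_j$. Fix also the standardized disturbances $e_t=-\epsilon_t/\sigma$. We claim that, as $\sigma\to0$,
$$\sigma^tp_t\to q_t\quad(t\le j),\qquad\sigma^jp_t\to1/b\quad(t>j). \tag{15}$$
Here $q_0=1$ and $q_{t+1}=(M/B)(w_{t+1}[q_t])$, evaluated at $Z=e_t$ if $t+1<j$ and at $Z=e_t+bq_t$ if $t+1=j$.

To see this, note that round $t$ multiplies the odds of a slope $\beta'$ against $\beta$ by $\exp(de_t-d^2/2)$, where $d=(\beta'-\beta)p_t/\sigma$. This factor never exceeds $\exp(e_t^2/2)$. When $|d|$ is of order $1/\sigma$ it is at most $e^{-c/\sigma^2}$, and $\beta'$ is negligible from then on.

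Suppose $\sigma^tp_t\to q_t>0$. If $t<j$, round $t$ makes level $t$ negligible. It multiplies the mass at $\sigma^{t+1}b'$ by a factor tending to $\Lambda(q_tb')$, and the masses of later levels by factors tending to one. Hence $\sigma^{t+1}p_{t+1}\to q_{t+1}$. If $t=j$, the round makes every remaining false slope negligible. This proves (15) by induction.

The true slope has mass $\sigma^jw_j(b)$. Apply Fatou's lemma, discarding the terms with $t<j$. The terms with $t>j$ contribute $L_\tau(\mathbf w)$. The term $t=j=0$ contributes $1$. By a change of measure, the terms with $t=j\ge1$ contribute $\delta^jE(M^2/B)(w_j[q_{j-1}])$. So for $3\le T\le\bar T$ the passive value has lower limit at least
$$L_\tau(\mathbf w)+1+\delta\,E\big\{(M^2/B)(w_1[1])+G\big((M/B)(w_1[1])\big)\big\}.$$
Together with Lemma 1(ii), this gives $\limsup_{\sigma\to0}\Delta_T\le\Omega$, where
$$\Omega=\max_p\{\delta E\,\Phi(w_1[p],h)-(p-1)^2\}-\delta\,E\big\{(M^2/B)(w_1[1])+h\big((M/B)(w_1[1])\big)\big\}. \tag{16}$$

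For $T=2$ the passive value is $J_\tau(p^M,\cdot)$. So Lemma 1 gives, with $g=(\Gamma_{w_1}0)_{(2,\delta)}$,
$$\Delta_2\to\max_p\{g(p)-(p-1)^2\}-g(1). \tag{17}$$

*Step 2: the levels.* Choose $r\ge5$ with $3r^2-2r>1/\varepsilon$. Put $Y=(2r-1)^2/\delta$, and choose $\eta\in(0,1)$ with $2\eta\delta Y<\varepsilon$. Let $w_1=w^{y,\lambda}$ be built from $S=Y\mathbf 1\{p\ge r\}$. Thus $A_p=Y\Lambda(pb_1)$, with $b_1^2=2\log y/r^2$.

Put $K=y^5$. By Lemma 5(ii), there is a sequence of two-point measures $w_2$ along which $h$ converges boundedly to $K\mathbf 1\{q\ge(1-\eta)/\lambda\}$, except possibly at the jump. We take limits first along this sequence, then as $\lambda\to0$, and then as $y\to\infty$.

By Lemma 5(i) and Lemma 2, the right side of (17) tends to
$$\delta Y-(r-1)^2=3r^2-2r>1/\varepsilon.$$

Now consider (16). By (13), the first two limits turn $\Phi(w_1[p],h)$ into
$$\max_s\big\{y(2s-s^2)-A_ps^2+K\mathbf 1\{s\ge1-\eta\}\big\}\le y+K-\min\{(1-\eta)^2A_p,K\}.$$
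Dominated convergence and Lemma 2 justify passing these limits through the expectation and the maximum over $p$.

In the passive term, $\lambda(M/B)(w_1[1])\to y/(y+A_1)$, which exceeds $1-\eta$ when $A_1<\eta y$. Also $(M^2/B)(w_1[1])\to y^2/(y+A_1)\ge y-A_1$. By Fatou's lemma, the last expectation in (16) has lower limit at least $y-Y+K-K\Pr(A_1\ge\eta y)$. The upper limit of $\Omega$ after the first two limits is therefore at most
$$\sup_p\Big\{\delta Y-\delta E\min\{(1-\eta)^2A_p,K\}-(p-1)^2\Big\}+\delta K\Pr(A_1\ge\eta y). \tag{18}$$

For $p\ge2r$, the expression in braces is nonpositive. For $p\le2r$, (3) shows that the expected minimum is at least its value at $p=2r$. Under the probability with density $\Lambda(2rb_1)$, (12) gives $A_{2r}=y^{4+o(1)}$, so that $K/A_{2r}\to\infty$. That value therefore tends to $(1-\eta)^2Y$.

Finally, the normal tail bound gives, for large $y$,
$$\Pr(A_1\ge\eta y)\le\exp\Big(-\frac{\log^2(\eta y/Y)}{2b_1^2}\Big)=y^{-r^2/4+o(1)}.$$
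Since $r^2/4>5$, the last term of (18) vanishes. Thus (18) has upper limit at most $\delta Y(1-(1-\eta)^2)\le2\eta\delta Y<\varepsilon$.

Choose in turn $y$ large, $\lambda$ small, $w_2$ far along its sequence, and $\sigma$ small. The resulting market has five slopes and satisfies both inequalities. ∎
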